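\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\F}{{\mathcal F}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On the Sample Complexity of Actor-Critic:\\ A Short Proof by Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic methods improve a policy by gradient steps in which a learned critic stands in for the action-value function. Kumar, Koppel and Ribeiro showed that if the step-size decays as $k^{-a}$ and the critic error as $k^{-b}$, then $O(\epsilon^{-1/\min\{a,1-a,b\}})$ actor updates bring the squared gradient norm below $\epsilon$. Existing proofs of such rates rest on the policy gradient theorem and on a separate proof that the gradient is Lipschitz. This work replaces both by one application of $x-1\geq\log x$ to the likelihood ratio of a trajectory. The Taylor remainder of that ratio is bounded below and has mean zero, so it is small in $L^1$. The rate then follows from one telescoping sum. The proof is self-contained, uses no Hessian, never differentiates under an integral, and has no case distinctions. When the critic bound holds conditionally on the past, the same argument replaces $b$ by $2b$ and gives the rate almost surely.
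\end{abstract}

\section{Introduction}\label{sec:intro}

An actor-critic algorithm maintains a parameterized policy (the actor) and an estimate of its action-value function (the critic), and uses the second to improve the first \citep{konda}. Since the critic is inexact, the actor performs stochastic gradient ascent with a bias. \citet{kumar} quantified the cost of this bias. Their main result, Theorem 3 of that paper, converts a convergence rate for any linear critic into a bound on the number of actor updates needed to approach stationarity, in finite or continuous spaces. In this work we give a short proof of that theorem from first principles.

Such a result has an analytic part and a summation part. The analytic part identifies the gradient of the discounted return $J$ and shows that
\begin{equation}\label{eq:taylor}
\big|J(\theta+h)-J(\theta)-h^\top\nabla J(\theta)\big|\leq L\|h\|^2\qquad\text{for all }\theta,h\in\R^d.
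\end{equation}
It is where the Markov decision process enters, and it is usually imported. \citet{kumar} take the gradient formula from \citet{sutton} and the Lipschitz continuity of $\nabla J$ from \citet{zhang}, and then apply the mean value theorem. For the summation part they sum by parts, compare sums with integrals, and treat two ranges of the critic rate separately.

\vspace{3mm}
\noindent{\bf Existing Proofs.} The shortest route we know in the literature combines the smoothness proof of \citet{yuan} with the standard analysis of stochastic gradient methods \citep{ghadimi} in its biased form \citep{ajalloeian,surendran}. One differentiates the integral over trajectories to get the gradient, differentiates again, bounds the two resulting parts of the Hessian, and integrates back to reach \eqref{eq:taylor}. Recent papers still proceed in this way \citep{kar,abdi}. The computation needs second derivatives of the policy, which \citet{kumar} do not assume. Moreover, the usual weighted sum over all iterates loses a logarithm at step-size $k^{-1/2}$. Later analyses of actor-critic obtain better sample complexities for single-loop algorithms \citep{chen,olshevsky,hamza}, but they must also track a moving critic, and they concern particular critic updates.

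\vspace{3mm}
\noindent{\bf The Present Proof.} We obtain the differentiability of $J$, the gradient formula and \eqref{eq:taylor} from a single estimate, with no Hessian and no comparison of gradients at different points. We then sum the ascent inequality over $n\leq k<2n$. On this range the step-size is constant up to a factor of two, so each sum is bounded by counting its terms. Table \ref{tab:rates} lists the resulting rates.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
Critic method & Critic exponent $b$ & Theorem \ref{thm:main} & Corollary \ref{cor:cond}\\
\hline
Gradient TD & $1/3$ & $O(\epsilon^{-3})$ & $O(\epsilon^{-2})$\\
Accelerated gradient TD & $2/5$ & $O(\epsilon^{-5/2})$ & $O(\epsilon^{-2})$\\
TD(0), continuous spaces & $\nu/2$ & $O(\epsilon^{-2/\nu})$ & $O(\epsilon^{-\max\{2,1/\nu\}})$\\
TD(0), finite spaces & $1/2$ & $O(\epsilon^{-2})$ & $O(\epsilon^{-2})$
\end{tabular}
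\caption{Number of actor updates with step-size of order $k^{-1/2}$ and temporal difference (TD) critics. The exponents $b$ are those reported by \citet{kumar} under their conditions for each critic, and $\nu\in(0,1)$ is the decay exponent of the critic step-size. The third column agrees with their rates.}
\label{tab:rates}
\end{table}

Several ingredients have precedents. Lower bounds on the return by a logarithm of the likelihood ratio go back to \citet{dayan}, and \citet{leroux} derives one from $x\geq1+\log x$. The closest work is \citet{ghosh}, who apply this inequality to each prefix of a trajectory in a finite model with nonnegative rewards. In that setting, their bound, the policy gradient theorem and a Lipschitz score together imply the lower half of \eqref{eq:taylor}. Related bounds are used for policy improvement by \citet{vaswani} and \citet{suk}. Our additional step is to use the fact that the ratio has mean one. This turns the one-sided bound into a two-sided one, valid for rewards of either sign, and makes the policy gradient theorem a consequence rather than an input. The underlying device, controlling a mean-zero function by its negative part, is that of \citet{scheffe}. Summing over a final fraction of the iterates is a standard technique \citep{nemirovski,dutta}, and so is making the bias enter through its square \citep{ajalloeian}.

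Section \ref{sec:prob} fixes the model. Section \ref{sec:alg} proves \eqref{eq:taylor} and describes the algorithm. Section \ref{sec:rate} states the main theorem, which is proved in the Appendix. Section \ref{sec:cond} gives a refinement on which the main proof does not depend.

\section{The Reinforcement Learning Problem}\label{sec:prob}

Consider a Markov decision process with state space $\mathcal S$, action space $\mathcal A$, transition kernel $\mathbb P$, reward $R$, discount factor $\gamma\in(0,1)$ and initial state $s_0$. The spaces are Borel subsets of Euclidean spaces and may be finite. All functions are taken to be measurable. For $\theta\in\R^d$, the policy $\pi_\theta(\cdot\mid s)$ is a probability density with respect to a fixed measure on $\mathcal A$. We write $\E_\theta$ for expectation over the trajectory from $s_0$ with $a_t\sim\pi_\theta(\cdot\mid s_t)$ and $s_{t+1}\sim\mathbb P(\cdot\mid s_t,a_t)$. With $r_t=R(s_t,a_t)$, the objective is
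\[
J(\theta)=\sum_{t\geq0}\gamma^t\,\E_\theta[r_t].
\]
The action-value $Q_\theta(s,a)$ is the same sum for the trajectory started from the pair $(s,a)$. We work under the regularity conditions of \citet{kumar}.

\begin{assumption}\label{as:reg}
The reward satisfies $|R|\leq U_R$. The policy is differentiable in $\theta$, and its score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s)$ satisfies, for all $s,a,\theta,\theta'$,\footnote{One may allow zero densities and impose the bounds only where the density is positive. Then $\log\pi_\theta(a\mid s)$ is $B_\Theta$-Lipschitz on each segment of parameters on which it is finite. By continuity, the set $\{a:\pi_\theta(a\mid s)>0\}$ does not depend on $\theta$, and the proofs apply unchanged.}
\[
\|\psi_\theta(s,a)\|\leq B_\Theta,\qquad \|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\leq L_\Theta\|\theta-\theta'\|.
\]
\end{assumption}

In particular, $|J|$ and $|Q_\theta|$ are at most $U_R/(1-\gamma)$.

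\section{From Likelihood Ratios to Actor-Critic}\label{sec:alg}

We begin with the estimate that carries the analytic part of the proof.

\begin{theorem}\label{thm:taylor}
Under Assumption \ref{as:reg}, $J$ is differentiable, \eqref{eq:taylor} holds with $L=U_RL_\Theta/(1-\gamma)^2$, and
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\sum_{t\geq0}\gamma^t\,\E_\theta\big[Q_\theta(s_t,a_t)\,\psi_\theta(s_t,a_t)\big].
\end{equation}
\end{theorem}

\begin{proof}
Define the likelihood ratio, the accumulated score and the remainder by
\[
W_t=\prod_{i=0}^t\frac{\pi_{\theta+h}(a_i\mid s_i)}{\pi_\theta(a_i\mid s_i)},\qquad
S_t=\sum_{i=0}^t\psi_\theta(s_i,a_i),\qquad
D_t=W_t-1-h^\top S_t.
\]
The two policies share the transition kernel, so $\E_\theta[W_t]=1$ and $\E_\theta[r_tW_t]=\E_{\theta+h}[r_t]$. Put $\kappa_t=(t+1)L_\Theta/2$. By $x-1\geq\log x$ and the Lipschitz bound on the score,
\begin{equation}\label{eq:key}
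D_t\;\geq\;\log W_t-h^\top S_t
\;=\;\sum_{i=0}^t\int_0^1h^\top(\psi_{\theta+uh}-\psi_\theta)(s_i,a_i)\,du
\;\geq\;-\kappa_t\|h\|^2.
\end{equation}
Now $\E_\theta[D_t]=-h^\top\E_\theta[S_t]$ is linear in $h$, and a linear function that is everywhere at least $-\kappa_t\|h\|^2$ is zero. Hence $\E_\theta[D_t]=0$. Since \eqref{eq:key} gives $|D_t|\leq D_t+2\kappa_t\|h\|^2$, we get $\E_\theta|D_t|\leq2\kappa_t\|h\|^2$.

Let $G=\sum_t\gamma^t\E_\theta[r_tS_t]$, which converges because $\|r_tS_t\|\leq(t+1)U_RB_\Theta$. Then
\[
\big|J(\theta+h)-J(\theta)-h^\top G\big|
=\Big|\sum_{t\geq0}\gamma^t\,\E_\theta[r_tD_t]\Big|
\leq U_RL_\Theta\|h\|^2\sum_{t\geq0}(t+1)\gamma^t=L\|h\|^2.
\]
Thus $J$ is differentiable at $\theta$ with gradient $G$, and \eqref{eq:taylor} holds. Finally, exchanging the absolutely convergent sums over $t$ and $i$ gives $G=\sum_i\gamma^i\,\E_\theta\big[\psi_\theta(s_i,a_i)\sum_{t\geq i}\gamma^{t-i}r_t\big]$. Conditioning the $i$th term on $(s_i,a_i)$ yields \eqref{eq:pg}.
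\end{proof}

\noindent{\bf The Algorithm.} Actor-critic truncates \eqref{eq:pg} and replaces $Q_\theta$ by a linear function of features $\varphi(s,a)\in\R^p$. Fix $\theta_1$. In round $k\geq1$, a policy evaluation method runs for $T_C(k)$ steps and returns $\xi_k\in\R^p$. The actor then draws a fresh trajectory of $\pi_{\theta_k}$ from $s_0$, of length $H(k)$, and sets
\begin{equation}\label{eq:update}
\theta_{k+1}=\theta_k+\eta_kg_k,\qquad
g_k=\sum_{t=0}^{H(k)-1}\gamma^t\,\xi_k^\top\varphi(s_t,a_t)\,\psi_{\theta_k}(s_t,a_t).
\end{equation}
The critic is arbitrary apart from the following conditions.

\begin{assumption}\label{as:critic}
We have $\|\varphi\|\leq C_\varphi$ and $\|\xi_k\|\leq C_\xi$. For each $\theta$ there is a vector $\xi_*(\theta)$ with $Q_\theta=\xi_*(\theta)^\top\varphi$. For some $b\in(0,1]$ and $L_1>0$, the error $e_k=\|\xi_k-\xi_*(\theta_k)\|$ satisfies $\E[e_k]\leq L_1T_C(k)^{-b}$ for all $k$.
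\end{assumption}

These are the hypotheses of \citet{kumar}. The two norm bounds are stated in their Section 3, and the representation of $Q_\theta$ is assumed in the proof of their Theorem 2. The error bound is the condition, labeled Proposition 1 there, that their main theorem imposes on the critic.

Let $\F_k$ be the history before round $k$, which determines $\theta_k$, and write
\[
\nabla_k=\nabla J(\theta_k),\qquad \bar g_k=\E[g_k\mid\F_k],\qquad \beta_k=\|\bar g_k-\nabla_k\|,\qquad
\sigma=\frac{B_\Theta}{1-\gamma}\max\Big\{C_\varphi C_\xi,\frac{U_R}{1-\gamma}\Big\}.
\]
Summing geometric series gives $\|g_k\|\leq\sigma$ and $\|\nabla_k\|\leq\sigma$, so $\beta_k\leq2\sigma$. Conditionally on $\F_k$ and $\xi_k$, the mean of the $t$th term of $g_k$ differs from the $t$th term of \eqref{eq:pg} by at most $\gamma^tB_\Theta C_\varphi e_k$. The terms of \eqref{eq:pg} with $t\geq H(k)$ have total norm at most $\sigma\gamma^{H(k)}$. Averaging over $\xi_k$, we obtain
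\begin{equation}\label{eq:bias}
\beta_k\leq\frac{B_\Theta C_\varphi}{1-\gamma}\,\E[e_k\mid\F_k]+\sigma\gamma^{H(k)}.
\end{equation}

\section{Convergence Rate with a Generic Critic}\label{sec:rate}

Theorem \ref{thm:taylor} shows that each update increases $J$, up to the bias, a second-order term and centered noise.

\begin{lemma}\label{lem:ascent}
Under Assumptions \ref{as:reg} and \ref{as:critic}, the variable $Z_k=\eta_k\nabla_k^\top(g_k-\bar g_k)$ satisfies $\E[Z_k\mid\F_k]=0$, and
\begin{equation}\label{eq:ascent}
J(\theta_{k+1})-J(\theta_k)\geq\frac{\eta_k}{2}\big(\|\nabla_k\|^2-\beta_k^2\big)-L\sigma^2\eta_k^2+Z_k.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:lemma}.
\end{proof}

The number of updates needed to approach stationarity can be measured in mean or along the sample path:
\[
\bar K_\epsilon=\min\{k:\E\|\nabla_k\|^2<\epsilon\},\qquad K_\epsilon=\min\{k:\|\nabla_k\|^2<\epsilon\}.
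\]
\citet{kumar} display the second definition, while their proof bounds the first. We treat both. Throughout, $\epsilon\in(0,1]$, and implied constants depend only on $\gamma$, the step-size parameters and the constants in the assumptions.

\begin{theorem}[{\citealp[Theorem 3]{kumar}}]\label{thm:main}
Let Assumptions \ref{as:reg} and \ref{as:critic} hold. Take $\eta_k=ck^{-a}$ with $c>0$ and $a\in(0,1)$, and deterministic schedules $T_C(k)\geq k$ and $H(k)\geq k$. Then
\[
\bar K_\epsilon=O\big(\epsilon^{-1/\ell}\big),\qquad \ell=\min\{a,1-a,b\},
\]
and for each $\delta\in(0,1)$ we have $K_\epsilon=O((\delta\epsilon)^{-1/\ell})$ with probability at least $1-\delta$. The choice $a=1/2$ maximizes $\ell$. It gives $\bar K_\epsilon=O(\epsilon^{-1/b})$ for $b<1/2$ and $\bar K_\epsilon=O(\epsilon^{-2})$ for $b\geq1/2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
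The original statement has $H(k)=k$ and $T_C(k)=k+\mathbf 1(b=1)$. Its update carries a factor $1/(1-\gamma)$, which we absorb in $c$. It is phrased for $a>0$, but for $a\geq1$ we have $\ell\leq0$ and there is no rate to prove. Some displays in that paper omit the discount weights from the update. The form \eqref{eq:update} is the one analyzed in its Theorem 2 and Lemma 2.
\end{remark}

\section{Rates under a Conditional Critic Bound}\label{sec:cond}

Suppose the critic is restarted with fresh samples in each round and its guarantee is uniform over policies. Its error bound then holds conditionally:
\begin{equation}\label{eq:cond}
\E[e_k\mid\F_k]\leq L_1T_C(k)^{-b}\quad\text{almost surely}.
\end{equation}
This is the form in which Lemma 2 of \citet{kumar} uses the bound. It gives a better exponent, and it gives their statement for $K_\epsilon$ on almost every sample path.

\begin{corollary}\label{cor:cond}
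In the setting of Theorem \ref{thm:main}, assume \eqref{eq:cond} and let $\ell'=\min\{a,1-a,2b\}$. Then $\bar K_\epsilon=O(\epsilon^{-1/\ell'})$. Moreover, there is a deterministic $C'$ such that, almost surely, $K_\epsilon\leq C'\epsilon^{-1/\ell'}$ for all sufficiently small $\epsilon$.
\end{corollary}

\begin{proof}
By \eqref{eq:bias} and \eqref{eq:cond}, $\beta_k^2=O(k^{-2b})$ almost surely, with a deterministic constant. Appendix \ref{app:main} therefore applies with $2b$ in place of $b$. This proves the first claim and shows that $A_n=\sum_{k=n}^{2n-1}\eta_k\|\nabla_k\|^2$ has mean $O(m_n)$, where $m_n=n^{1-a-\ell'}$.

Summing \eqref{eq:ascent} without taking expectations gives $A_n\leq O(m_n)+2|M_n|$, where $M_n=\sum_{k=n}^{2n-1}Z_k$. Martingale differences are orthogonal, so
\[
\E\big[(M_n/m_n)^2\big]\leq\frac{4\sigma^2\eta_n\,\E[A_n]}{m_n^2}=O(n^{\ell'-1}).
\]
As $\ell'\leq1/2$, this is summable over powers of two, and so $M_n/m_n\to0$ along them almost surely. Divide the bound on $A_n$ by $\sum_{k=n}^{2n-1}\eta_k\geq cn^{1-a}/2$. Almost surely, $\min_{k<2n}\|\nabla_k\|^2\leq Cn^{-\ell'}$ for every sufficiently large power of two $n$, with $C$ deterministic. Take $n$ to be the least power of two exceeding $(C/\epsilon)^{1/\ell'}$.
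\end{proof}

Thus, under \eqref{eq:cond}, any critic with $b\geq1/4$ needs only $O(\epsilon^{-2})$ actor updates when $a=1/2$. The same threshold appears for general biased gradient methods in \citet{surendran}, in expectation and with a logarithmic factor.

\section{Discussion}

The proof uses little of the structure of the model. Inequality \eqref{eq:taylor} needs only that the law of a trajectory depends on $\theta$ through a product of policy densities, and its constant does not involve $B_\Theta$. The Markov property serves only to express the gradient through $Q_\theta$. As in \citet{kumar}, the bounds count actor updates, so with $T_C(k)$ and $H(k)$ of order $k$ the number of transitions is of the order of their square. The critic rate is a hypothesis of the theorem, and we have not rederived the exponents $b$ in Table \ref{tab:rates}.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ascent}}\label{app:lemma}

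Since $\nabla_k$ is $\F_k$-measurable, $\E[Z_k\mid\F_k]=0$. Apply \eqref{eq:taylor} with $h=\eta_kg_k$ and use $\|g_k\|\leq\sigma$ to get
\[
J(\theta_{k+1})-J(\theta_k)\geq\eta_k\nabla_k^\top\bar g_k+Z_k-L\sigma^2\eta_k^2.
\]
The claim follows because $2\nabla_k^\top\bar g_k=\|\nabla_k\|^2+\|\bar g_k\|^2-\beta_k^2\geq\|\nabla_k\|^2-\beta_k^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

By \eqref{eq:bias} and Assumption \ref{as:critic}, $\E[\beta_k^2]\leq2\sigma\E[\beta_k]=O(k^{-b}+\gamma^k)=O(k^{-b})$. Fix $n\geq1$, take expectations in \eqref{eq:ascent}, and sum over $n\leq k<2n$. The left side telescopes and $|J|\leq U_R/(1-\gamma)$, so
\[
\sum_{k=n}^{2n-1}\eta_k\,\E\|\nabla_k\|^2
\leq\frac{4U_R}{1-\gamma}+\sum_{k=n}^{2n-1}\big(\eta_k\E[\beta_k^2]+2L\sigma^2\eta_k^2\big)
=O\big(1+n^{1-a-b}+n^{1-2a}\big)=O\big(n^{1-a-\ell}\big).
\]
The weights $\eta_k$ on the left add up to at least $cn^{1-a}/2$. Hence some $k<2n$ satisfies $\E\|\nabla_k\|^2\leq Cn^{-\ell}$, with $C$ independent of $n$. Taking $n=\lfloor(C/\epsilon)^{1/\ell}\rfloor+1$ gives $\bar K_\epsilon<2n=O(\epsilon^{-1/\ell})$.

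Markov's inequality at the deterministic index $k=\bar K_{\delta\epsilon}$ gives $\Pr(K_\epsilon>k)\leq\Pr(\|\nabla_k\|^2\geq\epsilon)\leq\delta$. Finally, $\ell\leq\min\{1/2,b\}$, with equality at $a=1/2$. \qed

\end{document}
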